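# A breadth-first proof of Pisinger's bound for strongly correlated knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pisinger solved the Strongly Correlated Knapsack Problem exactly by fixing the number β of chosen items. His main theorem states that, for integer weights given in sorted order, a heaviest set of exactly β out of $n$ items with weight at most $c$ can be found in $O(nr)$ time and space. Here $v\le c$ is the weight of the β lightest items and $r=c-v+1$.

We give a simpler proof, in which his dynamic program is replaced by an ordinary breadth-first search. Every state has at most two children, and every pair of an item and a weight is expanded at most once. The time bound is therefore the size of one Boolean table, and correctness is a short induction. The same search gives Pisinger's $O(nR)$ bound for the Subset-sum Problem with positive integer weights at most $R$.

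*Keywords:* Knapsack Problem; Subset-sum Problem; Cardinality Constraint; Balancing; Breadth-first Search

## 1. Introduction

A knapsack instance is strongly correlated if every item earns the same bonus $k$ on top of its weight. Such instances model fixed charges and are a standard test for knapsack codes. Martello and Toth [5] attacked them with cardinality bounds. Pisinger [7] fixed the number of chosen items and solved the remaining Subset-sum Problem in $O(nr)$ time and space, where $r-1$ is the capacity left over by the lightest solution of that cardinality. This result [7, Theorems 13 and 14] is the basis of his exact algorithm, and it is the theorem reproved here.

The method of [7] is a form of *balancing*; see also [8] and the textbook account [4]. Starting from a greedy solution, items are inserted on one side and removed on the other, so a state has two item pointers and a weight. To save a factor $n$, one pointer is optimized and stored as the table entry. A single insertion may then be followed by many removals. A second table records which removals have been tried, and an amortized count bounds the work. The later expositions known to us, including Xu's note [11], also store an optimized pointer and rely on its monotonicity.

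Recent algorithms give strong bounds in other parameters: see Jin and Mao [3] for Subset-sum, Bhati et al. [2] for Subset-sum with prescribed cardinality, and Vaughn [10] for a simplified treatment of Knapsack with small weights. They rely on additive combinatorics or fast convolution, and we do not use them.

This paper shows that the pointer need not be optimized explicitly. If the states are visited breadth-first, the first state to arrive at a table cell already has the best pointer, and all later arrivals can be discarded. This removes the pointer recursion, the inner loop over removals, the memorization table and the amortized analysis. The alternating insertions and removals, and the dominance between states, are Pisinger's ideas; what we need of them is proved below. Keeping one best state per cell in a search ordered by cost is a familiar device, used for instance in the edit distance algorithms of Ukkonen [9] and Myers [6]. We have not seen balancing carried out in this way.

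Section 2 states the problem and gives short proofs of the two main facts on surrogate relaxation in [7]. Section 3, which can be read on its own, proves the main theorem. The exact algorithm for strongly correlated problems follows in Section 4, and Section 5 treats the Subset-sum Problem without a cardinality constraint. The 2-optimal heuristic of [7] and the estimate of its success probability are not needed for the exact algorithm and are not treated. Arithmetic operations and table accesses have unit cost throughout.

## 2. Strongly correlated problems

Let $w_1\le\dots\le w_n$ be positive integers, let $c$ be an integer capacity, and let $k>0$. Write $w(X)=\sum_{j\in X}w_j$. The Strongly Correlated Knapsack Problem (SCKP) is

$$
\max\{\,w(X)+k|X| \;:\; X\subseteq\{1,\dots,n\},\ w(X)\le c\,\}. \tag{1}
$$

To exclude trivial instances of (1), assume $w_1\le c<w_1+\dots+w_n$. The *break item* $b$ is the least index with $w_1+\dots+w_b>c$. Every feasible set satisfies the cover inequality $|X|\le b-1$ of Balas [1]. Adding $S\ge0$ times this inequality to the capacity constraint gives the relaxation

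$$
\max\Big\{\sum_j (w_j+k)x_j \;:\; \sum_j (w_j+S)x_j\le c+S(b-1),\ x\in\{0,1\}^n\Big\}. \tag{2}
$$

Let $L(S)$ be the value of (2) when $x$ ranges over $[0,1]^n$.

**Theorem 1.** *If the $b-1$ heaviest items together weigh at least $c$, then $L(S)\ge L(k)=c+k(b-1)$ for all $S\ge0$.*

**Proof.** The $b-1$ lightest items weigh at most $c$. Hence some convex combination $x$ of the incidence vectors of the $b-1$ lightest and the $b-1$ heaviest items has $\sum_j w_jx_j=c$ and $\sum_j x_j=b-1$. This point is feasible for every $S$ and has value $c+k(b-1)$. For $S=k$, the constraint says that no larger value is possible. □

This contains [7, Theorem 1], whose hypothesis is that the $b-1$ heaviest items weigh at least $w_1+\dots+w_b$. The next statement is [7, Theorem 3].

**Theorem 2.** *An optimal solution of (2) with $S=k$ that has exactly $b-1$ items is optimal for (1).*

**Proof.** For a set of $b-1$ items, the constraint of (2) is the constraint of (1). An optimum of a relaxation that is feasible for the original problem is optimal for it. □

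## 3. Breadth-first search

Fix $1\le\beta\le n$ and put $B=\{1,\dots,\beta\}$. Assume that $v=w(B)\le c$, and let $r=c-v+1$. The problem to be solved is

$$
\max\{\,w(X) \;:\; |X|=\beta,\ w(X)\le c\,\}. \tag{3}
$$

Give item $i$ the cost $a_i=|w_i-w_\beta|\ge0$. If $|X|=\beta$, then $X\setminus B$ and $B\setminus X$ have the same size, so

$$
w(X)=v+a(X\triangle B). \tag{4}
$$

Call $\{0,\dots,\beta\}$ the *left side* and $\{\beta+1,\dots,n+1\}$ the *right side*, where $0$ and $n+1$ are end markers. Let $i^+$ be the next index outwards: $i^+=i-1$ on the left and $i^+=i+1$ on the right.

A *state* is a triple $(i,j,\mu)$, where $i$ and $j$ lie on opposite sides and $0\le\mu<r$. The *active* pointer $i$ is the item to be decided next, $j$ waits on the other side, and μ is the cost so far. If $i$ is an end marker, the state has no children. Otherwise its children are

$$
\begin{aligned}
\text{pass:}&\quad (i^+,\,j,\,\mu),\\
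\text{flip:}&\quad (j,\,i^+,\,\mu+a_i),\qquad\text{provided }\mu+a_i<r.
\end{aligned} \tag{5}
$$

A pass leaves item $i$ as it is in $B$. A flip inserts or removes it and hands the turn to the other side. A state is *reachable* if a sequence of these moves leads to it from the *root* $(\beta+1,\beta,0)$.

**Theorem 3.** *Let $0\le\mu<r$. There is a set of β items with weight $v+\mu$ if and only if some reachable state $(i,j,\mu)$ has $i>\beta$. If $D$ is the set of items flipped on a path to such a state, then $B\triangle D$ is such a set.*

**Proof.** Along any path the pointers move outwards, so no item is flipped twice. The flips alternate between the sides, beginning on the right. If the path ends with $i>\beta$, then $D$ has equally many items on both sides. Thus $B\triangle D$ has β items, and its weight is $v+\mu$ by (4).

Conversely, let $|X|=\beta$ and $w(X)=v+\mu$, and put $D=X\triangle B$. Starting at the root, flip the active item if it belongs to $D$ and pass otherwise, until all of $D$ has been flipped. Since $D$ has equally many items on both sides and the flips alternate, the active side contains an unflipped item of $D$ until we finish. No flip is forbidden, because the costs are nonnegative and $a(D)=\mu<r$. The number of flips is even, so the last state has $i>\beta$, and its cost is μ. □

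Call $(i,\mu)$ the *key* of the state $(i,j,\mu)$. The algorithm is a breadth-first search that marks keys instead of states.

```
0  Algorithm betabfs
1  unmark all keys; let Q be a first-in first-out queue holding the root
2  while Q is not empty do
3      remove the first state (i, j, μ) from Q
4      if (i, μ) is unmarked then mark it and append the children (5) to Q
5  return v + max{ μ : (i, μ) is marked for some i > β }
```

A state that marks its key in line 4 is *kept*. The *width* of a state is $|i-j|$. Both moves increase the width by exactly one, so states leave the queue in order of nondecreasing width. Table 1 shows an example.

**Table 1.** The search for $w=(1,2,4,5)$, $\beta=2$, $c=7$. Here $v=3$, $r=5$ and $a=(1,0,2,3)$. Only the starred state is discarded. The state $(5,0,4)$ gives the optimum $3+4=7$.

| Width | States in queue order |
|---|---|
| 1 | (3,2,0) |
| 2 | (4,2,0), (2,4,2) |
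| 3 | (5,2,0), (2,5,3), (1,4,2), (4,1,2) |
| 4 | (1,5,3), (5,1,3), (0,4,2), (4,0,3), (5,1,2) |
| 5 | (0,5,3), (5,0,4), (5,0,3)\* |

**Theorem 4.** *The marked keys are exactly the keys of the reachable states.*

**Proof.** Only reachable states enter the queue. For the converse, call a state *covered* if some kept state has the same key and no greater width. Every state that enters the queue is covered, since it is either kept or preceded by a kept state with its key. In particular the root is covered, so it suffices to show that both moves preserve being covered.

Let $(i,j,\mu)$, with $1\le i\le n$, be covered by the kept state $(i,j',\mu)$. Then $j'$ lies on the same side as $j$ and no further out.

*Pass.* The state $(i^+,j',\mu)$ enters the queue and is therefore covered. The state $(i^+,j,\mu)$ has the same key and at least the same width, so it is covered too.

*Flip.* If $\mu+a_i<r$, the state $(j',i^+,\mu+a_i)$ enters the queue and is therefore covered. From it, $|j-j'|$ passes lead to $(j,i^+,\mu+a_i)$, and we have just shown that passes preserve being covered. □

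We now have the main theorem, which is [7, Theorems 13 and 14] with betabfs in place of Pisinger's algorithm betadyn.

**Theorem 5.** *For sorted positive integer weights, $1\le\beta\le n$ and $v\le c$, an optimal set for (3) can be found in $O(nr)$ time and space, where $r=c-v+1$.*

**Proof.** By Theorems 3 and 4, line 5 returns the optimal value. There are $(n+2)r$ keys, and at most two states are appended for each key, which gives the bounds. To obtain an optimal set, store with each appended state its parent and the move used. Follow these links back from the kept state whose key attains the maximum in line 5, and apply Theorem 3. □

The proof used the ordering only through $w_h\le w_\beta\le w_i$ for $h\le\beta<i$. Equal weights need no special treatment.

## 4. Main algorithm

Since betabfs solves the same problem as betadyn within the same bounds, it can replace betadyn in the algorithm of [7] with no other change. For completeness we give a direct version, using the bound from [7, Section 5] on the number of cardinalities to be tried. Put $m=\lceil w_b/k\rceil$.

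```
0  Algorithm scbfs
1  for β ← b − 1 downto max{1, b − m} do
2      find an optimal set X_β for (3) by betabfs
3  return a set X_β that maximizes w(X_β) + kβ
```

**Theorem 6.** *Under the assumptions of Section 2, scbfs solves SCKP in $O(\min\{n^2c,\ nm^2w_b\})$ time. In particular, the time is $O(nw_b)$ if $k\ge w_b$.*

**Proof.** An optimal set has between $1$ and $b-1$ items, and (1) reduces to (3) once the cardinality is fixed. The $b-1$ lightest items have value greater than $c-w_b+k(b-1)$. A feasible set of $b-1-d$ items has value at most $c-kd+k(b-1)$, so it can be optimal only if $d<w_b/k$. Line 1 tries all the remaining cardinalities.

There are at most $\min\{n,m\}$ searches. In the search with $\beta=b-1-d$ we have $r\le c$ and $r\le(d+1)w_b\le mw_b$. Now apply Theorem 5. □

Running betabfs for every $\beta=1,\dots,b-1$, and also considering the empty set, maximizes $w(X)+\varphi(|X|)$ subject to $w(X)\le c$ in $O(n^2c)$ time, for any tabulated function φ. This includes the inverse strongly correlated problem, where $\varphi(\beta)=-k\beta$.

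## 5. Subset-sum problems without a cardinality constraint

The search also gives the standard balancing bound of [8]. The only change is that the current weight decides which side is active.

**Theorem 7.** *For integer weights in $[1,R]$, given in any order, and an integer $c\ge0$, a heaviest set of weight at most $c$ can be found in $O(nR)$ time and space.*

**Proof.** We may assume that the items do not all fit. Let $B=\{1,\dots,\beta\}$ be the longest prefix that fits. Use states $(i,j,W)$ with key $(i,W)$, where $W$ is the current weight and $i$ is on the right exactly when $W\le c$. The root is $(\beta+1,\beta,w(B))$, and passes are as before.

A flip changes the weight to $W'=W+w_i$ if $i$ is on the right, and to $W'=W-w_i$ if $i$ is on the left. It leads to $(j,i^+,W')$ if exactly one of $W,W'$ exceeds $c$, and to $(i^+,j,W')$ otherwise. All weights stay in $(c-R,c+R]$, so there are at most $2(n+2)R$ keys. The proof of Theorem 4 still applies: the kind of flip depends only on the key, and a flip of the second kind is treated exactly like a pass.

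Every reachable state with $W\le c$ represents a feasible set. Conversely, let $X$ be optimal, and flip the items of $X\triangle B$ as they become active. While $W>c$, a removal remains to be made, because $X$ is feasible. We can therefore continue until $W\le c$ and no insertion remains. Then $W\ge w(X)$, so $W$ is optimal. Hence the largest $W\le c$ in a marked key is the optimal value, and parent links give an optimal set. □

## 6. Conclusion

The $O(nr)$ theorem rests on two facts. Insertions and removals can be alternated, and breadth-first order reaches each key first with the waiting pointer furthest in. Together they reduce the algorithm to one queue and one Boolean table.

The worst-case bounds are those of Pisinger. We have made no computational experiments and do not claim that the search is faster in practice than his array-based code.

## References

[1] E. Balas, Facets of the knapsack polytope, Math. Programming 8 (1975) 146–164.

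[2] D. Bhati, A. Dhar, P. Dutta, M.S. Rajasree, K. Węgrzycki, On the largest cardinality subset sum, arXiv:2610.29280, 2026.

[3] C. Jin, X. Mao, Subset sum in almost-linear time, arXiv:2610.20742, 2026.

[4] H. Kellerer, U. Pferschy, D. Pisinger, Knapsack Problems, Springer, Berlin, 2004.

[5] S. Martello, P. Toth, Upper bounds and algorithms for hard 0–1 knapsack problems, Oper. Res. 45 (1997) 768–778.

[6] E.W. Myers, An $O(ND)$ difference algorithm and its variations, Algorithmica 1 (1986) 251–266.

[7] D. Pisinger, A fast algorithm for strongly correlated knapsack problems, Discrete Appl. Math. 89 (1998) 197–212.

[8] D. Pisinger, Linear time algorithms for knapsack problems with bounded weights, J. Algorithms 33 (1999) 1–14.

[9] E. Ukkonen, Algorithms for approximate string matching, Inform. and Control 64 (1985) 100–118.

[10] T. Vaughn, Simpler algorithms for knapsack, subset sum, and min-plus convolution, arXiv:2609.37449, 2026.

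[11] C. Xu, Subset sum through balancing, online note (cited from memory).
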